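# Minimal windows for filtering in collective Gaussian hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the window of the sliding window collective Gaussian forward-backward algorithm has to be. For one individual, a window of length one gives the Kalman filter, which is stable for every detectable model. We show that this guarantee is lost for a population: even with data generated by the model, the error in the estimated mean can grow exponentially. Let $\nu$ be the observability index of the non-decaying modes. Every window of length at least $\nu$ tracks the mean of $M$ individuals with error $O(M^{-1/2})$, at all but a fraction $O(1/M)$ of the times. If the non-decaying eigenvalues are real and positive, no shorter window does. In particular, the collective Kalman filter fails on the constant velocity model. We also obtain rates of divergence, and show that carrying the forward message squares the excess error of the best memoryless window.

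## I. Introduction

A Kalman filter can be run indefinitely. If the model is detectable, its error stays bounded however fast the state grows [1]. Tracking and navigation depend on this property, since their models usually contain integrators.

In collective inference, one observes unlabeled snapshots of a population. Sinkhorn belief propagation [2] estimates the hidden state distributions from such data. Singh and Chen [3] derived its Gaussian form, the collective Gaussian forward-backward (CGFB) algorithm. For online use they follow [4], keeping the last $K$ snapshots and summarizing the earlier ones by a forward message. The result is called SW-CGFB. For $K=1$ it is the collective Kalman filter of Kim, Taghvaei, Chen and Mehta [5, Prop. 5], and for a single individual it is the ordinary Kalman filter. The evidence on the choice of $K$ in [3], [4] is numerical, and the Gaussian experiments in [3], [5] use stable dynamics.

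For a single trajectory, the stability of finite horizon estimators is classical [6]–[8]. Recent work extends Kalman's stability theorem to unstabilizable systems [9] and to the mean-field ensemble Kalman filter [10]. These results do not cover the collective filter. Its covariance describes the spread of the population and may grow without bound. Moreover, it is fitted implicitly to sample covariances that receive new sampling noise at every step. We know of no earlier long-time guarantee or counterexample in this setting.

In this paper, we show that the window length determines stability, and we find the threshold. A window that observes all non-decaying modes always suffices (Theorem 2). When these modes do not oscillate, it is also necessary (Theorem 3). An unstable mode that faster modes can imitate within the window is lost at an exponential rate (Theorem 4). Above the threshold, we quantify the value of the forward message (Theorem 5). In all of these results, time tends to infinity with the population size held fixed. Our main tool is a bound on the total relative entropy of the covariance corrections, derived from Csiszár's Pythagorean identity [11]. We also use the Riccati inequality technique of [6] and the Newton step argument of Hewer [12].

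Section II recalls the model and the algorithm. Section III states the results on window length, and Section IV compares SW-CGFB with the Kalman filter. Section V gives examples and Section VI concludes. The longer proofs are in the Appendix.

## II. Background

### A. Collective Gaussian Hidden Markov Models

Each of $M$ individuals independently follows
$$X_{t+1}=AX_t+W_t,\qquad O_t=CX_t+V_t, \tag{1}$$
with $X_t\in\mathbb R^n$ and $O_t\in\mathbb R^m$. The variables $X_1\sim\mathcal N(\pi,\Pi)$, $W_t\sim\mathcal N(0,Q)$ and $V_t\sim\mathcal N(0,R)$ are independent. We assume that $\Pi,Q,R\succ0$, that $(A,C)$ is detectable, and that $M>m$. The law of one trajectory is denoted by $p$.

At time $t$ the filter receives $y_t=\mathcal N(\hat\mu_t,\hat P_t)$. Here $\hat\mu_t$ and $\hat P_t$ are the sample mean and sample covariance (with divisor $M-1$) of the $M$ observations. We write $\bar X_t$ for the average of the $M$ hidden states.

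### B. Collective Gaussian Forward-Backward Algorithm

The CGFB algorithm [3] solves the message equations
$$
\begin{aligned}
\alpha_s(x_s)&\propto\int p(x_s|x_{s-1})\,\alpha_{s-1}\gamma_{s-1}\,dx_{s-1}, &
\beta_s(x_s)&\propto\int p(x_{s+1}|x_s)\,\beta_{s+1}\gamma_{s+1}\,dx_{s+1},\\
\gamma_s(x_s)&\propto\int p(o_s|x_s)\,\frac{y_s}{\xi_s}\,do_s, &
\xi_s(o_s)&\propto\int p(o_s|x_s)\,\alpha_s\beta_s\,dx_s,
\end{aligned}\tag{2}
$$
with $\alpha_1=p(x_1)$ and $\beta=1$ at the last time. These equations say that the Gaussian law proportional to $p\prod_s (y_s/\xi_s)(o_s)$ has observation marginals $y_s$. Its state marginals are the estimates.

### C. Sliding Window Filter

At time $t$, SW-CGFB solves (2) on the window $\mathcal W_t=\{s\ge1: t-K<s\le t\}$. The prior of the leftmost state is the forward message that this state received in the previous window. Thus each factor $y_s/\xi_s$ is recomputed while $s$ is in the window and is frozen afterwards. Equivalently, the filter generates Gaussian laws on trajectories by
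$$q_0=p,\qquad q_t=q_{t-1}\prod_{s\in\mathcal W_t}\psi_{t,s}(o_s),\qquad q_t(o_s)=y_s(o_s)\quad(s\in\mathcal W_t), \tag{3}$$
where each $\log\psi_{t,s}$ is a polynomial of degree at most two. The estimate of $\bar X_t$ is $\mu_t=\mathbb E_{q_t}X_t$.

We assume that each window is solved exactly. To see that (3) has a unique solution, define
$$H(S\|S')=\operatorname{tr}(S'^{-1}S-I)-\log\det(S'^{-1}S),$$
which is twice the relative entropy of two centered Gaussians. The new covariance of the window must have diagonal blocks $\hat P_s\succ0$, and its inverse must differ from the old inverse by a block diagonal matrix. These are the optimality conditions for minimizing the strictly convex, coercive function $H(\cdot\|\text{old})$ with prescribed diagonal blocks, as in [13]. The means then determine the linear terms.

## III. Main Results

### A. Observer Form of the Sliding Window Filter

For a gain $G\in\mathbb R^{n\times m}$, let
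$$\mathcal J_G(P)=(I-GC)(APA^\top+Q)(I-GC)^\top+GRG^\top .$$
Completing the square gives $\mathcal J_G(0)\succeq Q_0:=(Q^{-1}+C^\top R^{-1}C)^{-1}$. Put $N_t=\operatorname{Cov}_{q_t}(X_t\mid O_s,\,s\in\mathcal W_t)$.

**Theorem 1.** For every $K\le\infty$ and $t\ge2$,
$$\mu_t=A\mu_{t-1}+G_t(\hat\mu_t-CA\mu_{t-1}),\qquad G_t=N_tC^\top R^{-1}. \tag{4}$$
Given all the sample covariances, $\sqrt M(\bar X_t-\mu_t)\sim\mathcal N(0,E_t)$, where $E_1=N_1$ and
$$E_t=\mathcal J_{G_t}(E_{t-1}),\qquad \mathcal J_{G_t}(N_{t-1})\preceq N_t,\qquad E_t\preceq N_t. \tag{5}$$

*Proof:* See Appendix A.

The random matrix $E_t$ is the actual error covariance, multiplied by $M$. Let $\operatorname{dens}$ denote the upper density of a set of times. We say that the window length $K$ **tracks** if there are $b<\infty$ and $\epsilon_M\to0$ such that, for each $M$, almost surely
$$\operatorname{dens}\{t:\|E_t\|>b\}\le\epsilon_M .$$

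Let $\mathcal O_K$ be the matrix with block rows $C,CA,\dots,CA^{K-1}$. Let $\mathcal U$ be the spectral subspace of $A$ for the eigenvalues with $|\lambda|\ge1$, and set
$$\nu=\min\{K\ge1:\ \mathcal U\cap\ker\mathcal O_K=\{0\}\}.$$
Detectability says that $\nu$ is finite. We call $A$ **non-oscillatory** if its eigenvalues with $|\lambda|\ge1$ are real and positive. Jordan blocks are allowed, and the stable eigenvalues are arbitrary.

For a finite window we put $d=n+mK$ and assume $M\ge2d+4$ from now on. The covariance under $p$ of the stacked observations in $\mathcal W_t$ is denoted by $Y_t$. Unless stated otherwise, $c$ denotes positive deterministic constants that may depend on the model, on $K$ and on tolerances already fixed, but not on $M$ or $t$.

### B. Long Windows

**Theorem 2.** Let $K\ge\nu$. The limit
$$N^{(K)}=\lim_{t\to\infty}\operatorname{Cov}_p(X_t\mid O_s,\,s\in\mathcal W_t)$$
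exists. For $G^{(K)}=N^{(K)}C^\top R^{-1}$, the equation $E=\mathcal J_{G^{(K)}}(E)$ has a unique solution $E^{(K)}$, and $E^{(K)}\preceq N^{(K)}$. Moreover:

(a) For every $\epsilon>0$, almost surely $\operatorname{dens}\{t:\|E_t-E^{(K)}\|>\epsilon\}\le c/M$.

(b) If $\operatorname{Cov}_p(O_t)\succeq ct^3I$ for large $t$, then $E_t\to E^{(K)}$ almost surely, for every sufficiently large fixed $M$.

The hypothesis of (b) holds, for instance, if $C$ maps the exponentially growing modes onto $\mathbb R^m$.

### C. Short Windows

**Theorem 3.** Let $A$ be non-oscillatory and $K<\nu$. For all $b,\epsilon>0$, almost surely
$$\operatorname{dens}\{t:\|E_t\|\le b\}\le\epsilon+c/M .$$
If $Y_t\succeq ct^3I$ for large $t$, this density is zero for every $M\ge 2d+4$.

**Corollary 1.** If $A$ is non-oscillatory, the window length $K$ tracks if and only if $K\ge\nu$. Suppose in addition that $m=1$ and $\dim\mathcal U\ge2$, so that $\nu=\dim\mathcal U$. Then, for each $K$ and every sufficiently large fixed $M$, almost surely:

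- $E_t\to E^{(K)}$ if $K\ge\nu$;
- $\|E_t\|\to\infty$ along a set of times of density one if $K<\nu$.

The failure has a simple cause. The gain is computed from the spread of the population, so the filter attributes each innovation to the modes along which the population is widest. If those modes can explain the whole window, a slower mode receives almost no correction. The next theorem measures this effect and allows complex eigenvalues.

**Theorem 4.** Let $Ax=\lambda x$ with $x\ne0$ and $\rho=|\lambda|>1$. Let $\mathcal V\subseteq\mathbb C^n$ be the spectral subspace for the eigenvalues of modulus greater than $\rho$. If $\mathcal O_Kx\in\mathcal O_K\mathcal V$, then almost surely
$$\liminf_{t\to\infty}\frac1t\log|\bar X_t-\mu_t|\ \ge\ \log\rho-\frac{c}{\sqrt M}.$$
If $\mathcal O_K:\mathcal V\to\mathbb C^{mK}$ is onto, the term $c/\sqrt M$ can be omitted. If it is bijective, the limit exists and equals $\log\rho$.

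*Proofs:* See Appendices B–F.

**Remark 1.** Suppose that the eigenvalues on $\mathcal U$ are simple, with distinct moduli greater than one. Then Theorem 4 applies for every $K<\nu$: take for $x$ the slowest component of a nonzero vector in $\mathcal U\cap\ker\mathcal O_K$. For $m=1$ and any spectrum, $\mathcal O_K$ maps $\mathcal V$ onto $\mathbb C^K$ as soon as $\dim\mathcal V\ge K$.

## IV. Comparison with the Standard Kalman Filter

For $K=\infty$, the proof of Theorem 1 shows that (4) is the Kalman filter applied to the sample means. This is the optimal estimate of $\bar X_t$ even when the labels are known, because the averages are independent of the deviations from them. Its scaled error covariance converges to the steady state Kalman covariance $P_*$. The failures above are therefore caused by the window alone, and a separate Kalman filter for the mean avoids them.

By the same independence, any estimator that uses only the last $K$ snapshots has scaled error covariance at least $\operatorname{Cov}_p(X_t\mid O_s,\,s\in\mathcal W_t)$. Thus $N^{(K)}$ is the best limiting error of a memoryless window, and it is a lower bound for the naive filter of [3]. The next result accounts for the advantage over that filter observed in [3].

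**Theorem 5.** There is a constant $c$, independent of $K$, such that for all $K\ge\nu$,
$$P_*\preceq E^{(K)}\preceq N^{(K)},\qquad \|E^{(K)}-P_*\|\le c\,\|N^{(K)}-P_*\|^2 .$$

*Proof:* We use the computation behind Hewer's iteration [12]. Put $G=G^{(K)}$, $F=(I-GC)A$, $G_*=P_*C^\top R^{-1}$ and $R_*=C(AP_*A^\top+Q)C^\top+R$. Completing the square gives $\mathcal J_G(P_*)=P_*+(G-G_*)R_*(G-G_*)^\top$. Since $F$ is stable (Appendix C),
$$E^{(K)}-P_*=\sum_{j\ge0}F^j(G-G_*)R_*(G-G_*)^\top (F^j)^\top .$$
Now use $G-G_*=(N^{(K)}-P_*)C^\top R^{-1}$ and $\sum_jF^jQ_0(F^j)^\top\preceq E^{(K)}\preceq N^{(K)}\preceq N^{(\nu)}$. ∎

## V. Examples

In each example $\Pi=Q=I$ and $R=1$.

**Constant velocity.** Let $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $C=[1\ \ 0]$, so $\nu=2$. For $K=1$ and every $M\ge10$, $\|E_t\|$ tends to infinity along a set of density one. For $K=2$ and large $M$, it converges.

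**Two unstable modes.** Let $A=\operatorname{diag}(3,2)$ and $C=[1\ \ 1]$. For $K=1$ and every $M\ge10$, we have $|\bar X_t-\mu_t|=2^{t+o(t)}$ almost surely. Again $K=2$ tracks.

**An undamped oscillator.** Let $A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ and $C=[1\ \ 0]$, so $\nu=2$. For $K=1$ the state covariances stay diagonal, and $G_t=(g_t,0)^\top$ with $1/2\le g_t<1$. Two consecutive matrices $(I-G_tC)A$ multiply to $-\operatorname{diag}(1-g_{t+1},1-g_t)$, so $E_t$ is bounded. Hence the spectral hypothesis of Theorem 3 cannot be dropped.

**Random walk.** Let $A=C=1$, and let $f_j$ be the Fibonacci numbers. From $N^{(1)}=1$ and $N^{(K+1)}=(N^{(K)}+1)/(N^{(K)}+2)$ we get $G^{(K)}=N^{(K)}=f_{2K-1}/f_{2K}$. Therefore
$$E^{(K)}=\frac{f_{2K-2}^2+f_{2K-1}^2}{f_{2K}^2-f_{2K-2}^2}=\frac{f_{4K-3}}{f_{4K-2}}=N^{(2K-1)}.$$
Here the forward message is worth exactly $K-1$ further snapshots, and the exponent in Theorem 5 is sharp.

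## VI. Conclusion

The sliding window collective filter does not inherit the stability of the Kalman filter. A window as long as the observability index of the non-decaying modes restores it, and for non-oscillatory dynamics no shorter window does. We have not determined the exact threshold when oscillating modes share a growth rate. The accuracy of the estimated covariance also remains open.

## References

[1] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[2] R. Singh, I. Haasler, Q. Zhang, J. Karlsson, and Y. Chen, "Inference with aggregate data: An optimal transport approach," arXiv:2003.13933.

[3] R. Singh and Y. Chen, "Inference of collective Gaussian hidden Markov models," arXiv:2107.11662.

[4] R. Singh, I. Haasler, Q. Zhang, J. Karlsson, and Y. Chen, "Incremental inference of collective graphical models," arXiv:2006.15035.

[5] J. W. Kim, A. Taghvaei, Y. Chen, and P. G. Mehta, "Feedback particle filter for collective inference," arXiv:2010.06655.

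[6] R. R. Bitmead, M. Gevers, I. R. Petersen, and R. J. Kaye, "Monotonicity and stabilizability properties of solutions of the Riccati difference equation," *Systems & Control Letters*, vol. 5, 1985.

[7] C. V. Rao, J. B. Rawlings, and J. H. Lee, "Constrained linear state estimation: a moving horizon approach," *Automatica*, vol. 37, 2001.

[8] S. E. Tuna, "A dual pair of optimization-based formulations for estimation and control," arXiv:1307.1671.

[9] J. B. Rawlings, T. Quah, and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective," arXiv:2609.18925.

[10] F. Hoffmann, S. Park, and A. M. Stuart, "Large-time behavior and accuracy of the mean-field ensemble Kalman filter in the linear detectable setting," arXiv:2606.07729.

[11] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Annals of Probability*, vol. 3, 1975.

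[12] G. A. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Transactions on Automatic Control*, vol. 16, 1971.

[13] T. P. Speed and H. T. Kiiveri, "Gaussian Markov distributions over finite graphs," *Annals of Statistics*, vol. 14, 1986.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

## Appendix

### A. Proof of Theorem 1

By (3), $q_t$ and $q_{t-1}$ give $X_t$ the same conditional law given the window. The conditional mean is affine, so
$$\mu_t=\mathbb E_{q_{t-1}}[X_t\mid O_s=\hat\mu_s,\ s\in\mathcal W_t].$$
Condition first on the observations with $s<t$. Their means under $q_{t-1}$ are already $\hat\mu_s$, so the mean of $X_t$ remains $A\mu_{t-1}$. Since $\mathcal W_t\setminus\{t\}\subseteq\mathcal W_{t-1}$, its covariance becomes some $\Sigma_t\succeq AN_{t-1}A^\top+Q$, with equality if $t\le K$.

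Conditioning on $O_t$ is now a Kalman correction. This gives (4) and
$$N_t=(I-G_tC)\Sigma_t(I-G_tC)^\top+G_tRG_t^\top\succeq\mathcal J_{G_t}(N_{t-1}).$$
The gains depend only on the sample covariances. These are independent of the process $(\bar X_t,\hat\mu_t)$, which follows (1) with all covariances divided by $M$. The law of the error follows, and $E_t\preceq N_t$ holds by induction. ∎

Write $F_t=(I-G_tC)A$ and $\Phi(t,s)=F_t\cdots F_{s+1}$. Unrolling (5) and using $\mathcal J_G(0)\succeq Q_0$ gives
$$\|E_t\|\ge c\sum_{s=2}^t\|\Phi(t,s)\|^2. \tag{6}$$

### B. The Covariance Recursion

All statements below hold almost surely. Constants in $O(\cdot)$ may be random.

**Augmented state.** For $t\ge K$ let $Z_t=(X_t,O_t,\dots,O_{t-K+1})\in\mathbb R^d$. Let $L$ select the observations, and identify $\ker L$ with $\mathbb R^n$. Under $p$ we have $Z_t=\mathcal AZ_{t-1}+\mathcal Bw_t$, where $w_t$ is standard normal, $[\mathcal A\ \ \mathcal B]$ is onto, and
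$$\mathcal A(x,o_0,\dots,o_{K-1})=(Ax,CAx,o_0,\dots,o_{K-2}).$$
Put $\mathcal Q=\mathcal B\mathcal B^\top$ and $\Psi(S)=\mathcal AS\mathcal A^\top+\mathcal Q$.

Let $\Gamma_t$, $S_t$ and $S_t^-$ be the covariances of $Z_t$ under $p$, $q_t$ and $q_{t-1}$. Let $\hat S_t$ be its sample covariance, and put $\hat Y_t=L\hat S_tL^\top$. For $t>K$, (3) gives
$$S_t^-=\Psi(S_{t-1}),\qquad S_t^{-1}=(S_t^-)^{-1}+L^\top D_tL. \tag{7}$$
Here $D_t=(LS_tL^\top)^{-1}-(LS_t^-L^\top)^{-1}$ is block diagonal, and $LS_tL^\top$ has the same diagonal blocks as $\hat Y_t$.

Define $\|z\|_t^2=z^*S_t^{-1}z$. The restriction of this form to $\ker L$ is $N_t^{-1}$. Let $T_t$ be the $\|\cdot\|_t$-orthogonal projection onto $\ker L$. It subtracts from the state its regression on the window. By (7), replacing $S_t$ with $S_t^-$ changes neither $T_t$ nor the norm on $\ker L$. Since $S_t^-\succeq\mathcal AS_{t-1}\mathcal A^\top$, we obtain
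$$F_t=T_t\mathcal A|_{\ker L},\qquad \|T_t\mathcal Az\|_t\le\|z\|_{t-1}\quad\text{for all }z. \tag{8}$$

**Size of the corrections.** Set $\delta_t=H(S_t\|S_t^-)$ and $\bar\delta=\limsup_t t^{-1}\sum_{K<s\le t}\delta_s$.

**Lemma 1.**

(a) $\bar\delta\le d(2d+1)/(M-2d-2)\le c/M$.

(b) If $\operatorname{Cov}_p(O_t)\succeq ct^3I$ for large $t$, then $D_t\to0$.

(c) If $Y_t\succeq ct^3I$ for large $t$, then $\bar\delta=0$.

*Proof:* After an orthogonal transformation of the individuals, all sample covariances are averages of outer products over $M-1$ independent centered trajectories. We use two facts about an $r\times r$ standard Wishart matrix $W$ with $k\ge r$ degrees of freedom [14, Sec. 3.2]. Its determinant is distributed as a product of independent variables $\chi^2_k,\dots,\chi^2_{k-r+1}$. Also, $1/(W^{-1})_{ii}\sim\chi^2_{k-r+1}$.

Fix $s\ge K$ and $h\ge1$. Rotate $(w_{s+1},\dots,w_{s+h})$ into $(\varepsilon,\varepsilon')$ so that $Z_{s+h}$ depends only on $(Z_s,\varepsilon)$ and $\dim\varepsilon\le d$. For $s\le t\le s+h$, let $\Omega_t$ be the covariance of $(Z_s,\varepsilon,\varepsilon')$ under $q_t$. Then $\Omega_s=S_s\oplus I$. Also $H(\Omega_t\|\Omega_{t-1})=\delta_t$, because $q_t/q_{t-1}$ is a function of $LZ_t$.

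Let $\hat\Omega$ be the sample covariance of $(Z_s,\varepsilon)$, and put $\tilde\Omega=\hat\Omega\oplus I$. Let $\tilde Y_t$ be the covariance that $\tilde\Omega$ assigns to $LZ_t$. Expanding $H$ gives the Pythagorean identity
$$
\begin{aligned}
H(\tilde\Omega\|\Omega_t)+\delta_t-H(\tilde\Omega\|\Omega_{t-1})
&=\operatorname{tr}[(\Omega_t^{-1}-\Omega_{t-1}^{-1})(\tilde\Omega-\Omega_t)]\\
&=\operatorname{tr}[D_t(\tilde Y_t-\hat Y_t)]=:r_t .
\end{aligned}
$$
The second equality uses that $D_t$ is block diagonal. Note that $r_{s+h}=0$. Summing over $t$, and using that $H$ decreases under marginalization, we get
$$H(\hat S_{s+h}\|S_{s+h})+\sum_{t=s+1}^{s+h}\delta_t\le H(\hat S_s\|S_s)+\Delta_s+\sum_{t=s+1}^{s+h-1}r_t . \tag{9}$$
Here $\Delta_s=\operatorname{tr}(\hat\Omega_{\varepsilon\varepsilon}-I)-\log\det\hat\Omega_{\varepsilon|Z}$, and $\hat\Omega_{\varepsilon|Z}$ is the Schur complement of $\hat S_s$ in $\hat\Omega$.

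By rotation invariance, the conditional law of $\Delta_s$ given the trajectories up to time $s$ is fixed. So $\Delta_K,\Delta_{K+h},\dots$ are i.i.d. The matrix $(M-1)\hat\Omega_{\varepsilon|Z}$ is standard Wishart with $M-1-d$ degrees of freedom. Jensen's inequality and $\mathbb E[1/\chi_k^2]=1/(k-2)$ give, for every $h$,
$$\mathbb E\Delta_s\le d\log\frac{M-1}{M-2d-2}\le\frac{d(2d+1)}{M-2d-2}. \tag{10}$$

For $h=1$ the last sum in (9) is empty. Telescoping and the strong law prove (a), and also give $H(\hat S_t\|S_t)+\delta_t=O(t)$. By the Pythagorean identity, this sum equals $H(\hat S_t\|S_t^-)$. Since $x-1-\log x\ge x/2-1$, we get $\hat S_t\preceq O(t)S_t$ and $\hat S_t\preceq O(t)S_t^-$. Hence
$$\pm D_t\preceq O(t)\,\hat Y_t^{-1}. \tag{11}$$
The second Wishart fact gives $\mathbb P(\operatorname{tr}Y_t\hat Y_t^{-1}>t^{1/3})=O(t^{-(M-mK)/6})$. This is summable because $M-mK\ge7$. So $\hat Y_t\succeq t^{-1/3}Y_t$ for large $t$.

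For (b), this bound, (11) and $Y_t\succeq cI$ give $\|D_tY_t^{1/2}\|=O(t^{4/3})$. As $D_t$ is block diagonal, $\operatorname{tr}(D_tY_tD_t)$ involves only the diagonal blocks of $Y_t$, and so is at least $ct^3\|D_t\|^2$. Thus $\|D_t\|=O(t^{-1/6})$.

For (c), fix $h$. The vector $LZ_t$ is a linear function of $Z_s$ plus noise. Under both $\tilde\Omega$ and the sample, $Z_s$ has covariance $\hat S_s$ and the noise has covariance $O(\log t)$. The triangle inequality therefore gives, for every vector $a$,
$$\big|(a^\top\tilde Y_ta)^{1/2}-(a^\top\hat Y_ta)^{1/2}\big|\le O(\sqrt{\log t})\,|a|\le O(t^{-4/3}\sqrt{\log t})\,(a^\top\hat Y_ta)^{1/2}.$$
With (11), this yields $r_t\to0$. Telescoping (9) now bounds $\bar\delta$ by the right side of (10) divided by $h$. Let $h\to\infty$. ∎

Write $S\approx_\eta S'$ if $e^{-\eta}S'\preceq S\preceq e^\eta S'$. The inequality $e^u-1-u\ge u^2/(2+|u|)$ shows that $S_t\approx_{\theta_t}S_t^-$, where $\theta_t=\delta_t+\sqrt{2\delta_t}$. Since $\Psi$ preserves these relations,
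$$S_t\approx_{\theta_{s+1}+\dots+\theta_t}\Psi^{t-s}(S_s). \tag{12}$$
Call a set of times *rare* if its upper density is at most $c\bar\delta$. Finite unions and shifts of rare sets are rare. By Markov's inequality, $\{t:\theta_t>\eta\}$ is rare for every $\eta>0$.

**Shape of the covariance.** Split $\mathbb R^d=\mathbb U\oplus\mathbb S$ into the spectral subspaces of $\mathcal A$ for $|\lambda|\ge1$ and $|\lambda|<1$. The first consists of the lifts
$$(x,Cx,CA^{-1}x,\dots,CA^{1-K}x),\qquad x\in\mathcal U,$$
with inverses taken on $\mathcal U$. So $\mathbb K:=\mathbb U\cap\ker L$ is zero exactly when $K\ge\nu$.

Choose coordinates in which $\mathcal A=A_1\oplus A_2$ and $\|A_2\|\le e^{-2a}$ for some $a>0$. Superscripts denote blocks in these coordinates. We have $\mathcal Q^{11}\succ0$, because $Q\succ0$ and the $\mathbb U$-component of a vector is the lift of the $\mathcal U$-component of its state. Also,
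$$S_\circ:=\sum_{j\ge0}A_2^j\mathcal Q^{22}(A_2^j)^\top\succeq\Psi^K(0)^{22}\succ0 .$$
Put $U_t=S_t^{11}$. Statements about this block are void if $\mathbb U=\{0\}$.

**Lemma 2.** For every $\eta>0$, outside a rare set of times,
$$S_t\approx_\eta U_t\oplus S_\circ,\qquad U_t\succeq\eta^{-1}I,\qquad U_t\approx_\eta A_1U_{t-1}A_1^\top . \tag{13}$$
Moreover, $\Gamma_t^{-1}$ and $\Psi^t(0)^{-1}$ converge to $\Lambda_\infty:=0\oplus S_\circ^{-1}$.

*Proof:* We first bound the stable block. We have $\|S_t^{22}\|\le e^{\theta_t}(e^{-4a}\|S_{t-1}^{22}\|+\|\mathcal Q^{22}\|)$. Choose $b$ with $e^{-4a}b+\|\mathcal Q^{22}\|\le e^{-2a}b$, and put $g_t=\log^+(\|S_t^{22}\|/b)$. Then $g_t\le(g_{t-1}+\theta_t-2a)^+$. Since $\theta_t\le a+c\delta_t$,
$$g_t\le g_{t-1}+c\delta_t-a\mathbf 1\{g_t>0\}.$$
Summing shows that $\{t:\|S_t^{22}\|>b\}$ is rare.

Next, run the model for $j$ steps from any covariance $S\succeq0$ with $\|S^{22}\|\le b$. Call the two components $(u_j,v_j)$. Uniformly in $S$, we have $\operatorname{Cov}(v_j)\to S_\circ$ and
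$$\operatorname{Cov}(u_j)\succeq\sum_{i<j}A_1^i\mathcal Q^{11}(A_1^i)^\top .$$
No nonzero orbit of $A_1^\top$ tends to zero. By monotonicity and compactness of the sphere, the least eigenvalue of this sum tends to infinity.

Write $v_j=A_2^lv_{j-l}+v'$. The matrix $\operatorname{Cov}(u_j,v')$ depends only on $l$, so
$$\|\operatorname{Cov}(u_j)^{-1/2}\operatorname{Cov}(u_j,v_j)\|\le ce^{-2al}+c_l\|\operatorname{Cov}(u_j)^{-1/2}\|.$$
Take $l$ large and then $j$ large. The first two relations of (13) then hold for $\Psi^j(S)$, with any prescribed tolerance and uniformly in $S$. Since $b$ can be enlarged, this proves the two limits.

Now apply (12) with $s=t-j$, excluding the rare times at which $\|S_s^{22}\|>b$ or one of $\theta_{s+1},\dots,\theta_t$ is not small. This gives the first two relations for $S_t$. The third follows from $U_t\approx_{\theta_t}A_1U_{t-1}A_1^\top+\mathcal Q^{11}$ and the second relation at time $t-1$, used with a smaller tolerance. ∎

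### C. Proof of Theorem 2

**The limit.** The kernel of $\Lambda_\infty$ is $\mathbb U$. For $K\ge\nu$, its restriction to $\ker L$ is therefore positive definite. By Lemma 2, $N^{(K)}$ exists and is the inverse of this restriction.

The argument of Appendix A also applies to the conditional covariances under $p$. In the limit it gives $N^{(K)}\succeq\mathcal J_{G^{(K)}}(N^{(K)})\succeq FN^{(K)}F^\top+Q_0$, where $F=(I-G^{(K)}C)A$. So $F$ is stable, $E^{(K)}$ exists and is unique, and $E^{(K)}\preceq N^{(K)}$.

**Part (a).** We have $\mathcal J^l_{G^{(K)}}(P)-E^{(K)}=F^l(P-E^{(K)})(F^l)^\top$. Choose $l$ so that this has norm at most $\epsilon/2$ whenever $0\preceq P\preceq N^{(K)}+I$.

Suppose that $N_{t-l},\dots,N_t$ are close enough to $N^{(K)}$. Then $E_{t-l}\preceq N^{(K)}+I$ by (5), and continuity in the gains gives $\|E_t-E^{(K)}\|\le\epsilon$. By (13), this supposition fails only on a rare set. Lemma 1(a) completes the proof.

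**Part (b).** By the preceding argument, it suffices to show that $\Lambda_t:=S_t^{-1}\to\Lambda_\infty$. Put $\Theta(\Lambda)=\Psi(\Lambda^{-1})^{-1}$. Lemma 1(b) gives $\Lambda_t=\Theta(\Lambda_{t-1})+o(1)$. We have
$$z^\top\Theta(\Lambda)z=\min\{z_0^\top\Lambda z_0+|w|^2:\ \mathcal Az_0+\mathcal Bw=z\}.$$
The form $\Lambda_\infty\oplus I$ is positive definite on $\ker[\mathcal A\ \ \mathcal B]$, because $\mathcal A$ is injective on $\mathbb U$. So $\Theta$ extends to a Lipschitz map near $\Lambda_\infty$. It fixes $\Lambda_\infty$, since $\Theta(\Gamma_t^{-1})=\Gamma_{t+1}^{-1}$.

We claim that $\Theta^j(\Lambda)\to\Lambda_\infty$ uniformly over $\Lambda\succ0$ near $\Lambda_\infty$. From above, $\Theta^j(\Lambda)\preceq\Psi^j(0)^{-1}\to\Lambda_\infty$.

For the bound from below, start the model from covariance $\Lambda^{-1}$. Put $B_0=(\Lambda^{22})^{-1}\Lambda^{21}$ and $B_j=A_2^jB_0A_1^{-j}$. Then $v_0+B_0u_0$ has the bounded covariance $(\Lambda^{22})^{-1}$, and
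$$v_j+B_ju_j=A_2^j(v_0+B_0u_0)+\sum_{i=1}^j\big(A_2^{j-i}\mathcal B_2+A_2^jB_0A_1^{-i}\mathcal B_1\big)w_i ,$$
where $\mathcal B_1,\mathcal B_2$ are the block rows of $\mathcal B$. The norms $\|A_1^{-i}\|$ grow at most polynomially. So $B_j\to0$ and $\operatorname{Cov}(v_j+B_ju_j)\to S_\circ$, uniformly in $\Lambda$. The inequality $S^{-1}\succeq J^\top(JSJ^\top)^{-1}J$ with $J=[B_j\ \ I]$ proves the claim.

The claim and continuity provide a ball around $\Lambda_\infty$ whose positive definite orbits stay well inside the region where $\Theta$ is Lipschitz. Given $\eta$ smaller than its radius, choose $j$ so that these orbits are within $\eta/2$ of $\Lambda_\infty$ from step $j$ on.

If $t$ is large and $\Lambda_t$ lies in the ball, then $\|\Lambda_{t+i}-\Theta^i(\Lambda_t)\|\le\eta/2$ for $i\le2j$. Hence $\|\Lambda_{t+i}-\Lambda_\infty\|\le\eta$ for $j\le i\le2j$. Restarting at $t+j,t+2j,\dots$ extends this to all $i\ge j$. Finally, Lemmas 1(a) and 2 show that $\Lambda_t$ lies in the ball outside a set of density at most $c/M$. For $M>c$ it does so infinitely often. ∎

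### D. Proof of Theorem 3

By (8), the error is projected onto $\ker L$ at each step. Successive projections onto a slowly turning subspace lose little. The following lemma supplies the slow turning, uniformly over the unknown metric.

**Lemma 3.** Let $B$ be a real matrix whose eigenvalues are real and positive. For $l\ge1$ and $\epsilon'>0$, there is $J$ with the following property. For every Euclidean norm and every $y\ne0$, all but at most $J$ integers $j\ge0$ admit an eigenvalue $\kappa$ of $B$ such that
$$\|\kappa^{-i}B^{j+i}y-B^jy\|\le\epsilon'\|B^jy\|,\qquad 0\le i\le l.$$

*Proof:* Take a power of the characteristic polynomial of $B$ with degree $g>l$. In orthonormal coordinates for the given norm, $w(j)=(B^jy,\dots,B^{j+g-1}y)$ satisfies $w(j+1)=\mathcal Cw(j)$. Here $\mathcal C$ is the block companion matrix of the polynomial, which does not depend on the norm.

Extend $w$ to real arguments by $w(x)=e^{x\log\mathcal C}w(0)$. The derivative of a coordinate $w_i/|w|$ has the sign of $w_i'|w|^2-w_i\langle w,w'\rangle$. This is a sum of boundedly many polynomials of bounded degree times real exponentials. By Rolle's theorem, it vanishes identically or has boundedly many real zeros. So the curve $w/|w|$ has length bounded independently of $y$ and of the norm.

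Consequently, for all but boundedly many $j$, the map $w\mapsto\mathcal Cw/|\mathcal Cw|$ moves $w(j)/|w(j)|$ by less than any prescribed amount. By compactness of the sphere, such a point is close to a fixed point. The fixed points are the unit eigenvectors $(v,\kappa v,\dots,\kappa^{g-1}v)$, for which $|v|$ is bounded below. ∎

**Comparison of norms.** Let $k=\dim\mathbb K\ge1$, and let $\omega$ span $\wedge^k\mathbb K$. Extend all maps and norms to $k$-th exterior powers. Contractions remain contractions. We claim that, whenever (13) holds with $\eta\le1$,
$$\frac{|\zeta|}{|\omega|}\le c_*\frac{\|\zeta\|_t}{\|\omega\|_t}\qquad\text{for all }\zeta\in\wedge^k\ker L, \tag{14}$$
where $c_*\ge1$ depends only on the model and $K$.

Indeed, (13) gives $\|z\|_t\le c_1|z|$ for all $z$. Let $f\in\mathbb K$, and let $g$ lie in the Euclidean complement of $\mathbb K$ in $\ker L$. The projection onto $\mathbb S$ kills $f$ and is injective on that complement, so $\|f+g\|_t\ge c|g|$. Hence $\|f+g\|_t^2$ is comparable to $\|f\|_t^2+c_1^2|g|^2$. The $k$ smallest eigenvalues of the latter form belong to $\mathbb K$. So $\omega$ minimizes the Rayleigh quotient of its exterior power, which proves (14).

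**Choice of times.** Fix $l$ and put $\epsilon'=1/(32c_*l)$. The matrix $B=\wedge^kA_1^{-1}$ has its eigenvalues in $(0,1]$. Take $J$ from Lemma 3 and an integer $h\ge J/\epsilon$. Choose $\eta$ with $k(h+l+2)\eta\le1$.

Call a multiple $t_0$ of $h$ *good* if (13) holds throughout $[t_0,t_0+h+l]$. For good $t_0$, iterating (13) gives
$$\tfrac12\|B^j\zeta\|_{t_0}\le\|\zeta\|_{t_0+j}\le2\|B^j\zeta\|_{t_0},\qquad \zeta\in\wedge^k\mathbb U,\ \ 0\le j\le h+l. \tag{15}$$
Every large $t$ can be written as $t_0+j+l$ with $0\le j<h$. Discard $t$ if $t_0$ is not good, or if $j$ is exceptional in Lemma 3 for the norm $\|\cdot\|_{t_0}$ and $y=\omega$. The discarded times have upper density at most $\epsilon+c\bar\delta$.

**Persistence of errors.** For a remaining $t$, put $s=t-l$, $\omega_i=\kappa^{-i}\omega$ and $a_0=\|B^j\omega\|_{t_0}$. Since $T_{s+i}$ is a contraction that fixes $\omega$, (15) and Lemma 3 give
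$$\|F_{s+i}\omega_{i-1}-\omega_i\|_{s+i}\le\|\mathcal A\omega_{i-1}-\omega_i\|_{s+i}\le4\epsilon'a_0,\qquad \|\omega_l\|_t\ge a_0/4 .$$
By (8), these defects accumulate at most additively. Thus, for $0\le i\le l$,
$$\|\Phi(t,s+i)\omega_i-\omega_l\|_t\le16\,l\epsilon'\|\omega_l\|_t .$$
By (14), $|\Phi(t,s+i)\omega_i|\ge|\omega_l|/2\ge|\omega_i|/2$, where the last step uses $\kappa\le1$. So each of the $l+1$ matrices $\Phi(t,s+i)$ has norm at least $1/2$ on $\mathbb R^n$.

Now (6) gives $\|E_t\|\ge cl$, with $c$ independent of $l$. Choose $l>b/c$. Then $\operatorname{dens}\{t:\|E_t\|\le b\}\le\epsilon+c\bar\delta$, and parts (a) and (c) of Lemma 1 give the two assertions. ∎

### E. Proof of Corollary 1

The equivalence follows from Theorems 2(a) and 3. For the rest, it suffices to prove $Y_t\succeq ct^3I$ when $m=1$ and $K<\nu$. The case $K=1$ then also supplies the hypothesis of Theorem 2(b).

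For a unit vector $a\in\mathbb R^K$, put $r=\sum_{i<K}a_iCA^i$, restricted to $\mathcal U$. The corresponding combination of window observations has variance at least $c\sum_{j=0}^{t-K}|rA^j|^2$. The rows $C,\dots,CA^{\nu-1}$ are independent on $\mathcal U$, so $|r(A-I)|\ge c$ uniformly in $a$.

There are two cases. If the restriction of $r$ to the modes with $\lambda>1$ is bounded below, the sum grows exponentially. Otherwise, on the generalized eigenspace of $1$, $rA^j$ is a polynomial in $j$ with a nonconstant coefficient bounded below. Rescaling $j$ by $t$ and using the equivalence of norms on polynomials of bounded degree, we find that the sum is at least $ct^3$. ∎

### F. Proof of Theorem 4

**Growth rates.** Detectability gives $\mathcal O_Kx\ne0$, so $\mathcal V\ne\{0\}$. Let $\rho_1$ be the least modulus of an eigenvalue on $\mathcal V$, and put $\sigma=\log(\rho_1/\rho)>0$. Let $\mathbb V$ be the lift of $\mathcal V$. By hypothesis, there are $z\ne0$ with $\mathcal Az=\lambda z$ and $v\in\mathbb V$ with $Lz=Lv$. Choose a row vector $\ell$ that vanishes on $\mathbb V$ and has $\ell z=1$.

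Put $\bar\theta=\bar\delta+\sqrt{2\bar\delta}\le c/\sqrt M$, and let $\tau>\bar\theta$. By (12) and the Cauchy–Schwarz inequality, $S_t\approx_{\tau t}\Gamma_t$ for large $t$. We have $\Gamma_t\succeq\mathcal A^{t-K}\Gamma_K(\mathcal A^{t-K})^\top$, and the dynamics modulo $\mathbb V$ have spectral radius $\rho$. So for large $t$,
$$\|v\|_t\le e^{\tau t}\rho_1^{-t},\qquad(\ell S_t\ell^*)^{1/2}\le e^{\tau t}\rho^t. \tag{16}$$

**Lower bound.** Suppose first that $\tau\le\sigma/8$. Put $f_t=\lambda^tT_tz$ and $g_t=\lambda^tz-f_t$. Since $z-v\in\ker L$, we have $\|g_t\|_t\le\rho^t\|v\|_t\le e^{(\tau-\sigma)t}$. Also $F_tf_{t-1}-f_t=-T_t\mathcal Ag_{t-1}$. Hence, by (8), for large $s$ and all $t\ge s$,
$$\|\Phi(t,s)f_s-\lambda^tz\|_t\le\sum_{r\ge s}\|g_r\|_r\le e^{-\sigma s/2}.$$
Take $s=\lceil4\tau t/\sigma\rceil$. Applying $\ell$ and using (16) gives $|\ell\,\Phi(t,s)f_s|\ge\rho^t(1-e^{-\tau t})$. On the other hand, $|f_s|\le\rho^s|z|+\|S_s\|^{1/2}\|g_s\|_s\le e^{cs}$, with $c$ independent of $\tau$. Using (6) and letting $\tau\downarrow\bar\theta$, we obtain
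$$\liminf_{t\to\infty}\frac1{2t}\log\|E_t\|\ge\log\rho-c\bar\theta .$$
If $\bar\theta\ge\sigma/8$, the same inequality holds with a larger $c$, because $E_t\succeq Q_0$.

If $\mathcal O_K$ maps $\mathcal V$ onto $\mathbb C^{mK}$, the above lower bound on $\Gamma_t$ shows that the least eigenvalue of $Y_t$ grows exponentially. Then $\bar\theta=0$ by Lemma 1(c).

**Upper bound.** In the bijective case, let $T$ be the projection onto $\ker L$ along $\mathbb V$. Then $TZ_t$ equals $X_t$ minus a linear function of the window, and it depends only on $Z_t$ modulo $\mathbb V$. Since $\bar\theta=0$,
$$E_t\preceq N_t\preceq TS_tT^\top\preceq\rho^{2t}e^{o(t)}I .$$

**Pathwise error.** By Theorem 1 and the Borel–Cantelli lemma, $\sqrt M|\bar X_t-\mu_t|/\|E_t\|^{1/2}$ lies in $[t^{-2},t]$ for all large $t$. So the error has the same exponential rate as $\|E_t\|^{1/2}$. ∎
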